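# A Trade-off between Gradient Memory, Step Length, and Accuracy in Smooth Convex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simple sufficient descent method of Zhang, Xiao, and Zhou moves along a combination of two successive gradients. We ask how fast a method can be if each step combines the last $m$ gradients, with real coefficients chosen in any way. Let $f$ be convex with an $L$-Lipschitz gradient and a minimizer within distance $R$, and suppose that the squared lengths of the first $N$ steps sum to at most $\Gamma R^2$. All bounds below hold up to powers of $\log N$, in dimension $O(N\log N)$.

For $\Gamma\ge 1/N$, the worst-case error is at least $LR^2/(\Gamma mN^2)$. When $\Gamma$ is a suitable multiple of $\log^2N/N$ and $m\le N/(8\log N)$, a restarted method matches this bound, and the optimal error is $LR^2/(mN)$. If $\Gamma\ge1$ and the objective gap never exceeds twice its initial value, the worst-case error is at least $LR^2(\Gamma m^2)^{-1/3}N^{-5/3}$. For the simple sufficient descent direction with any steplengths satisfying the Armijo inequality, we obtain the lower bound $LR^2N^{-7/4}$ with no condition on $\Gamma$.

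## 1. Introduction

Our subject is the problem

$$\min f(x),\qquad x\in\mathbb R^n, \tag{1.1}$$

where $f$ is convex, its gradient $g$ is $L$-Lipschitz, and some minimizer $x^*$ satisfies $\|x_0-x^*\|\le R$. We write $f^*=f(x^*)$, $g_k=g(x_k)$, and $s_k=x_{k+1}-x_k$.

Starting from the projection technique of An, Li, and Xiao [2], Zhang, Xiao, and Zhou [1] proposed the simple sufficient descent (SSD) method. It takes $s_k=\alpha_kd_k$, where $d_0=-g_0$ and

$$d_k=-g_k+\lambda_k\Big(I-\frac{g_kg_k^\top}{\|g_k\|^2}\Big)g_{k-1}, \tag{1.2}$$

with $\lambda_k\equiv1$. The steplength satisfies the Grippo–Lucidi condition [3]

$$f(x_{k+1})\le f(x_k)-\delta\|s_k\|^2 . \tag{1.3}$$

Conjugate gradient and momentum methods keep the previous *direction*, which contains all earlier gradients. Formula (1.2) keeps only the previous *gradient*. To study the cost of this choice, we say that a sequence has **memory $m$** if

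$$s_k\in\operatorname{span}\{g_j:\ k-m<j\le k,\ j\ge0\}\qquad\text{for all }k. \tag{1.4}$$

Every choice of $\alpha_k$ and $\lambda_k$ in (1.2) gives memory 2. Can well-chosen coefficients in (1.4) recover the $O(LR^2/N^2)$ error of Nesterov's method [4]?

Much is known for $m=1$. Altschuler and Parrilo [5] obtained the rate $N^{-\log_2(1+\sqrt2)}$ with predetermined steplengths. Lower bounds of Ma and Chen [6], Ye and Liu [7], and Jeong and Hong [8] led to the conclusion that this exponent is optimal for such steplengths. These bounds do not extend to adaptive steplengths, which can do better [9]. For larger $m$, Kuruzov, Dorofeev, and Gasnikov [10] proved non-acceleration results for methods that minimize over a stored subspace.

For arbitrary coefficients in (1.4), the only lower bound we know of is the classical one of order $LR^2/N^2$. Signed coefficients are the difficulty. They let a method undo a step, cancel a component shared by two gradients, or approximate a Hessian–vector product.

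We prove lower bounds that allow all of this. Suppose that $\sum_{k<N}\|s_k\|^2\le\Gamma R^2$. Covering the distance $R$ requires $\Gamma\ge1/N$, while any sequence that stays within $O(R)$ of $x_0$ has $\Gamma=O(N)$. Up to logarithmic factors, the results are as follows.

* For $\Gamma\ge1/N$, the worst-case error is at least $LR^2/(\Gamma mN^2)$ (Theorem 3.7). For $\Gamma$ near $1/N$ and $m\le N/(8\log N)$, this is sharp in both $m$ and $N$ (Theorem 4.2).
* For $\Gamma\ge1$, if the objective gap never exceeds twice its initial value, the worst-case error is at least $LR^2(\Gamma m^2)^{-1/3}N^{-5/3}$ (Theorem 3.8). Thus a descent method with fixed memory can guarantee Nesterov's rate only if, on some problems, its root-mean-square step is of the order of the whole distance $R$.
* The line search (1.3) with $\delta\ge LN^{-3+\varepsilon}$ excludes Nesterov's rate for any fixed memory. So does the Armijo inequality for the directions (1.2) with bounded $\lambda_k$ (Corollaries 3.9 and 3.10).

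The test function is fixed before the coefficients are chosen. The coefficients may therefore come from line searches, randomization, or complete knowledge of $f$.

Smoothed maxima of affine functions that are revealed one at a time are a standard tool [11, 12], and we use them here. Our addition is to prescribe the inner products of their slopes so that the maxima act as a network of switches. A method with short memory locks these switches on, one after another.

Section 2 constructs the function, and Section 3 proves the lower bounds. Section 4 gives the matching method, and Section 5 states what remains open. The norm is Euclidean and logarithms are natural. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise.

## 2. New Test Function

We work with $L=1$, $x_0=0$, and a convenient value of $R$. The general case follows on replacing $f(x)$ by $L\rho^2f(x/\rho)$ with a suitable $\rho>0$.

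Fix integers $N\ge2$, $m\ge1$, and $1\le M\le N$. Let $Q$ be the least positive integer with $2^Q\ge2^{28}(4Q+4)^4N^8$, so that $c\log N\le Q\le C\log N$. Put

$$\begin{gathered}q=4Q+4,\quad b=Qm,\quad l=\lceil 2N/M\rceil,\quad h=144l^2,\quad w=qh,\quad H=4Mqw,\\ R=2H,\quad X=N^2R,\quad \eta=\frac1{12l},\quad \xi_r=\frac{2^{r-1}}{MX},\quad \tau_i=2iqw.\end{gathered} \tag{2.1}$$

Since $2N/M\le l\le3N/M$, we have

$$\frac{N^2}{M}\le H\le\frac{5184\,q^2N^2}{M},\qquad \xi_Q\ge X,\qquad \tau_M=\frac H2. \tag{2.2}$$

The middle inequality follows from $MX^2\le2^{27}q^4N^8\le2^{Q-1}$.

A *label* is a quadruple $\pi=(r,j,a,\sigma)$ consisting of

* a level $r\in\{1,\dots,Q\}$;
* an index $j\in\{1,\dots,l\}$;
* a target $a\in\{r-1,r,r+1\}$ with $a\le Q$;
* a sign $\sigma=\pm1$, with $\sigma=1$ if $a=0$.

**Lemma 2.1.** *There are unit vectors $e_\pi$ with the following properties. Distinct labels with the same index have orthogonal vectors. If $\pi=(r,j,a,\sigma)$ and $\pi'=(r',j',a',\sigma')$ satisfy $j>j'$, then*

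$$e_\pi^\top e_{\pi'}=\begin{cases}-\sigma\eta,&r'=a,\\0,&r'\ne a.\end{cases} \tag{2.3}$$

*The eigenvalues of their Gram matrix are at least $1/2$.*

*Proof.* These rules define a symmetric matrix with unit diagonal. Fix $\pi$. For each $j'<j$, at most six labels of index $j'$ have level $a$. For each $j'>j$, at most six labels of index $j'$ have target $r$. The absolute off-diagonal row sums are therefore at most $6l\eta=1/2$, and Gershgorin's theorem applies. □

Let $\mathbb R^n$ be the orthogonal sum of three parts:

* a line with unit vector $e$ and coordinate $t$;
* a copy of $\mathbb R^l$ with coordinates $u_1,\dots,u_l$;
* $M$ copies of the span of the $e_\pi$, whose vectors we denote by $e_{i,\pi}$ for $0\le i<M$.

Then $n=O(N\log N)$. With $\theta_j=jH/l$ and $\Lambda=40H/w$, define

$$\begin{aligned}\ell_{i,\pi}(x)&=\xi_r\,e_{i,\pi}^\top x-4j\xi_r^2+\mathbf 1_{\{a=0\}}\,\eta\xi_1^2\,(t-\tau_i),\\ z_j(x)&=\sqrt l\,u_j-\theta_j,\end{aligned} \tag{2.4}$$

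and

$$\phi=\max\{0,H-t\}+\Big[\Lambda\max\{0,z_1,\dots,z_l\}-\frac1l\sum_{j=1}^lz_j\Big]+\sum_{i=0}^{M-1}\sum_{r=1}^Q\max\Big\{0,\max_{\pi\text{ of level }r}\ell_{i,\pi}\Big\}. \tag{2.5}$$

We call the first term the *clock*, the bracket the *gate*, and the terms with a given $i$ the $i$th *ladder*. Each is nonnegative. In particular, the gate is at least $(\Lambda-1)\max\{0,z_1,\dots,z_l\}$.

The test function is the Moreau envelope

$$f(x)=\min_y\Big\{\phi(y)+\frac12\|x-y\|^2\Big\}. \tag{2.6}$$

It is convex and has a 1-Lipschitz gradient. With $\hat x=x-g(x)$, it satisfies

$$g(x)\in\partial\phi(\hat x),\qquad \phi(\hat x)\le f(x)\le\phi(x). \tag{2.7}$$

Hence each maximum in (2.5) contributes to $g(x)$ a convex combination of the slopes of its pieces that are maximal at $\hat x$. We call the coefficients of this combination *weights*.

**Lemma 2.2.** *The following statements hold.*

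1. *There is a vector $v$, orthogonal to the gate coordinates and to every $\nabla\ell_{i,\pi}$, with $v^\top e=1$, $\|v-e\|\le1/X$, and $\|v\|^2\le2$.*
2. *We have $f^*=0$ and $f(0)\le2H$, and some minimizer has norm at most $R$.*
3. *For every $x$ and every label $\pi$ of level $r$, $|\ell_{i,\pi}(\hat x)-\ell_{i,\pi}(x)|\le\frac32\xi_r^2$.*

*Proof.* (1) In the $i$th ladder space, solve the equations $e_{i,\pi}^\top y_i=-\eta\xi_1\mathbf 1_{\{a=0\}}$. Exactly $l$ labels have $a=0$, so Lemma 2.1 gives $\|y_i\|^2\le2l\eta^2\xi_1^2\le\xi_1^2$. Take $v=e+\sum_iy_i$.

(2) Every $\ell_{i,\pi}(0)$ is negative, so $\phi(0)\le2H$. Add to $Hv$ the gate coordinates $u_j=\theta_j/\sqrt l$. At the resulting point, $t=H$, all $z_j$ vanish, and $\ell_{i,\pi}=\ell_{i,\pi}(0)$. Hence $\phi=0$ there. The squared norm of this point is at most $3H^2$.

(3) The $t$-component of $g(x)$ lies in $[-1,M\eta\xi_1^2]\subset[-1,1]$. The weights of each level sum to at most 1, and (2.3) couples only equal or adjacent levels. Therefore

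$$|\nabla\ell_{i,\pi}^\top g(x)|\le\xi_r^2+\eta\xi_r^2\big(\tfrac12+1+2\big)+\eta\xi_1^2\le\tfrac32\xi_r^2 .\qquad\square$$

## 3. Lower Bounds

We use two assumptions on the sequence $x_0,\dots,x_N$.

*Assumption 3.1.* The steps satisfy $\sum_{k<N}\|s_k\|^2\le\Gamma R^2$.

*Assumption 3.2.* For all $k\le N$, $f(x_k)-f^*\le2(f(x_0)-f^*)$.

Consider a sequence of memory $m$ for the function (2.6). Fix the weights at each iterate, and fix a representation $s_k=-\sum_{k-m<j\le k}c_{k,j}g_j$ of each step. For a scalar sequence $\chi$, put

$$S_k[\chi]=\sum_{k'<k}\sum_jc_{k',j}\chi_j,\qquad T_k=S_k[1].$$

Thus $y^\top x_k=-S_k[(y^\top g_j)_j]$ for every vector $y$. Memory enters the proof only through the implication

$$\chi_{k-m+1}=\dots=\chi_k=1\quad\Longrightarrow\quad T_{k+1}-S_{k+1}[\chi]=T_k-S_k[\chi]. \tag{3.1}$$

The first lemma shows that $T_k$ must become large before the error can become small.

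**Lemma 3.3.** *Suppose that $\|x_j\|\le X$ and $T_j\le H/2$ for all $j\le k$. Then $v^\top g_k=-1$, $|t(x_k)-T_k|\le1$, $T_{k+1}=v^\top x_{k+1}$, and*

$$f(x_k)-f^*\ge\frac H4=\frac{R^2}{16H}\ge\frac{cMR^2}{N^2\log^2N}. \tag{3.2}$$

*Proof.* By induction, $T_k=v^\top x_k$. Lemma 2.2(1) gives $|t(x_k)-T_k|\le1$, and so $t(\hat x_k)\le H/2+2<H$. The piece $H-t$ of the clock thus has weight 1. It follows that $v^\top g_k=-1$, and hence $T_{k+1}=v^\top x_{k+1}$. Finally, $f(x_k)\ge\phi(\hat x_k)\ge H/2-2\ge H/4$. The last inequality in (3.2) follows from (2.2). □

We say that the sequence *escapes* at $k^*\le N$ if $k^*$ is the first index with $T_{k^*}>H/2$ and $\|x_k\|\le X$ for all $k\le k^*$. The next three lemmas concern an escaping sequence.

For $0\le i\le M$, let $k_i$ be the first index with $T_{k_i}>\tau_i$. For $i<M$, put

$$W_i=\{k:\ k_i\le k<k_{i+1}\}.$$

Fix a ladder $i$. Let $\chi_k^r$ be the total weight at $x_k$ of its pieces $\ell_{i,\pi}$ of level $r$, and let $C_k^r=S_k[\chi^r]$. Level $r$ is *on* at $k$ if $\chi^r_k=1$.

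**Lemma 3.4.** *Suppose that $|W_i|\le l$, and let $k\in W_i$.*

1. *If $T_k\ge\tau_i+h$, then level 1 is on at $k$.*
2. *If $1\le a\le Q$ and $|C^a_k|\ge h$, then every level $r$ with $|r-a|\le1$ is on at $k$.*
3. *We have $|C_k^Q|<h$.*

*Proof.* For any $k$, let $J_k$ be the largest index of a label of ladder $i$ that has had positive weight before time $k$. Set $J_k=0$ if there is none. If $j>J_k$, then (2.3) and (2.4) give

$$\ell_{i,\pi}(x_k)=-4j\xi_r^2+\begin{cases}\sigma\eta\,\xi_r\xi_aC^a_k,&a\ge1,\\ \eta\xi_1^2\,(t(x_k)-\tau_i),&a=0.\end{cases} \tag{3.3}$$

Suppose that $j\ge J_k+2$. At $x_k$, the piece with label $(r,j-1,a,\sigma)$ exceeds $\ell_{i,\pi}$ by $4\xi_r^2$. By Lemma 2.2(3), it is still strictly larger at $\hat x_k$, so $\pi$ has weight zero. Hence $J_{k+1}\le J_k+1$.

If $k<k_i$ and $J_k=0$, then $\ell_{i,\pi}(\hat x_k)\le(\eta-4+\frac32)\xi_r^2<0$ for every $\pi$. Hence $J_{k_i}=0$. It follows that $J_k<l$ on $W_i$, so (3.3) applies there with $j=l$.

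Under the hypothesis of (1) or (2), choose the label of level $r$ and index $l$ with the appropriate target and sign. Since $\xi_a\ge\xi_r/2$ and $h-1\ge h/2$,

$$\ell_{i,\pi}(\hat x_k)\ge\Big(\frac{\eta h}2-4l-\frac32\Big)\xi_r^2=\Big(2l-\frac32\Big)\xi_r^2>0 .$$

The zero piece of level $r$ therefore has no weight. This proves (1) and (2).

For (3), write the component of $x_k$ in ladder $i$ as $-\sum_\pi\xi_r\gamma_\pi e_{i,\pi}$. Then $C_k^Q$ is the sum of the at most $6l$ coefficients $\gamma_\pi$ of level $Q$. Lemma 2.1 and (2.2) give

$$|C^Q_k|\le\sqrt{12l}\,\|x_k\|/\xi_Q\le\sqrt{12l}<h.\qquad\square$$

The *cells* of ladder $i$ are the $q$ intervals

$$[\tau_i+(2\nu-1)w,\ \tau_i+2\nu w],\qquad \nu=1,\dots,q.$$

They lie in $(\tau_i,\tau_{i+1}]$, and distinct cells are at distance at least $w$. A *run* is a set of $b$ consecutive indices of $W_i$ on which $T_k$ stays in one cell of ladder $i$. A cell is *occupied* if it has a run, and *vacant* otherwise.

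The next lemma is the main step.

**Lemma 3.5.** *If $|W_i|\le l$, then at most $2Q+1$ cells of ladder $i$ are occupied.*

*Proof.* Suppose that $2Q+2$ cells are occupied, and choose one run in each. These runs are disjoint. Order them in time and group them into $Q+1$ consecutive pairs.

Before each pair, we shall have a level $r$ and a set $B\subset\mathbb R$ such that

$$\text{level $r$ is on at every subsequent $k\in W_i$ with }T_k\notin B. \tag{3.4}$$

By Lemma 3.4(1), this holds initially with $r=1$ and $B=(-\infty,\tau_i+h]$. Afterwards $B$ will be an interval of length $2h$. Since $w=(4Q+4)h$, in either case one run of the pair has a cell $I$ with

$$D_{r-1}:=\operatorname{dist}(I,B)\ge(2Q+1)h .$$

Let this run be $\{k',\dots,k'+b-1\}$. We examine the levels $p=r,r+1,\dots$ in turn.

Assume that level $p$ is on from time $k'+(p-r)m$ to the end of the run. This holds for $p=r$ by (3.4). Because $b=Qm$, this range contains at least $m$ indices. By (3.1), there is a constant $Z_p$ such that

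$$C_k^p=T_k-Z_p\qquad\text{for}\quad k'+(p-r+1)m-1\le k\le k'+b. \tag{3.5}$$

Put $D_p=\operatorname{dist}(Z_p,I)$, and stop if $D_p\le D_{p-1}-2h$.

If we do not stop, then $D_p>D_{r-1}-2Qh\ge h$. So $|C_k^p|\ge h$ on the part of the run covered by (3.5). Lemma 3.4(3) shows that $p<Q$, and Lemma 3.4(2) shows that level $p+1$ is on there. We may therefore continue with $p+1$. The procedure must stop at some $p\le Q$, and there are two cases.

*Case 1: $p=r$.* Here $\operatorname{dist}(Z_r,B)\ge D_{r-1}-D_r\ge2h$. Let $k\in W_i$ come after the run, and suppose that $C^r_k=T_k-Z_r$. If $T_k\notin B$, level $r$ is on by (3.4). If $T_k\in B$, then $|C^r_k|\ge2h$, and it is on by Lemma 3.4(2). By (3.1) and induction, level $r$ stays on and $C_k^r=T_k-Z_r$ for the rest of $W_i$.

*Case 2: $p>r$.* Here $|Z_p-Z_{p-1}|\ge2h$. Whatever the value of $T_k$, one of $|T_k-Z_{p-1}|$ and $|T_k-Z_p|$ is at least $h$. By Lemma 3.4(2), (3.1), and induction, both levels $p-1$ and $p$ stay on for the rest of $W_i$, and both identities (3.5) persist.

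In both cases, $C^p_k=T_k-Z_p$ for all later $k\in W_i$. If $p<Q$, Lemma 3.4(2) gives (3.4) for the higher level $p+1$, with $B=[Z_p-h,Z_p+h]$.

After at most $Q$ pairs we therefore reach $p=Q$. Lemma 3.4(3) then gives $|T_k-Z_Q|<h$ on both runs of the next pair. This is impossible, because their cells are at least $w>2h$ apart. □

A fast sequence thus leaves many cells vacant. This forces long steps.

**Lemma 3.6.** *Suppose that the sequence escapes at $k^*\le N$.*

1. *We have $\displaystyle\sum_{k<k^*}\|s_k\|^2\ge\frac{R^2}{512\,Mqb}$.*
2. *Suppose also that Assumption 3.2 holds and $l\ge64Mq$. Then the first $k^*$ steps contain at least $l/(128b)$ disjoint groups of at most $b$ consecutive steps, each with total displacement at least $w/6$.*

*Proof.* At most $N/l\le M/2$ ladders have $|W_i|>l$. By Lemma 3.5, at least $Mq/4=H/(16w)$ cells are vacant. By Lemmas 2.2 and 3.3,

$$|T_{k'}-T_k|\le\sqrt2\,\|x_{k'}-x_k\|\qquad(k,k'\le k^*). \tag{3.6}$$

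(1) Let $I$ be a vacant cell of ladder $i$. Take the last index in $[k_i-1,k_{i+1})$ at which $T$ lies below $I$, and then the first later index at which $T$ lies above $I$. The indices between them belong to $W_i$ and have $T_k\in I$. Since $I$ is vacant, it is crossed in at most $b$ steps.

Let $T_k^I$ be the projection of $T_k$ onto $I$. The Cauchy–Schwarz inequality gives $\sum_{k<k^*}(T^I_{k+1}-T^I_k)^2\ge w^2/b$. The cells are disjoint, so $\sum_I(T^I_{k+1}-T^I_k)^2\le(T_{k+1}-T_k)^2$. Summing over the vacant cells and using (3.6), we obtain

$$\sum_{k<k^*}\|s_k\|^2\ge\frac{Hw}{32b}=\frac{R^2}{512\,Mqb}.$$

(2) Let $\omega_{k,j}$ be the weight of $z_j$ at $x_k$. Let $G_k$ be the largest $j$ that has had positive weight before time $k$, with $G_k=0$ if there is none. For $j>G_k$, the $u_j$-component of every earlier gradient is $-1/\sqrt l$. Therefore

$$z_j(\hat x_k)=T_k-\theta_j+1-\Lambda l\,\omega_{k,j}. \tag{3.7}$$

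Note that $\Lambda l\le H/l\le w/16$. We draw three consequences from (3.7).

First, $G_{k+1}\le G_k+1$. Indeed, if $j\ge G_k+2$ and $\omega_{k,j}>0$, then $z_{j-1}(\hat x_k)-z_j(\hat x_k)>H/l-\Lambda l\ge0$, which is impossible.

Second, if $G_k<j=G_{k+1}$, then $z_j(\hat x_k)\ge0$, and so $T_k\ge\theta_j-1$.

Third, Assumption 3.2 gives $(\Lambda-1)z_j(\hat x_k)\le f(x_k)\le4H$. Since $\Lambda-1\ge32H/w$,

$$T_k\le\theta_j+\frac w{16}+\frac w8\le\theta_j+\frac w4\qquad\text{whenever }j>G_k. \tag{3.8}$$

Now let $I=[A,A+w]$ be a vacant cell of ladder $i$. At least $wl/(8H)$ indices $j$ satisfy

$$A+w/4+1\le\theta_j\le A+w/2 .$$

For each of them, (3.8) gives $G_{k_{i+1}}\ge j$. So there is a time $k<k_{i+1}$ with $G_k<j=G_{k+1}$. At that time, $T_k\in[A+w/4,A+3w/4]$ and $k\in W_i$.

The cell is vacant and $T_{k_{i+1}}\notin I$. Hence some later index $k'\le\min\{k+b-1,k_{i+1}\}$ has $T_{k'}\notin I$. By (3.6), $\|x_{k'}-x_k\|\ge w/6$.

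Over all vacant cells, this gives at least $l/128$ distinct times $k$. Keeping every $b$th of them makes the groups of steps disjoint. □

We also use the classical bound [13, Theorem 2.1.7]. It provides a convex quadratic on $\mathbb R^{2N+1}$, with the given $L$ and $R$, on which every sequence satisfying $x_k\in x_0+\operatorname{span}\{g_0,\dots,g_{k-1}\}$ obeys

$$\min_{k\le N}f(x_k)-f^*\ge\frac{3LR^2}{32(N+1)^2}. \tag{3.9}$$

In each proof below, if the formula for $M$ gives zero, the asserted bound already follows from (3.9) with a small enough $c$. We therefore assume $M\ge1$.

**Theorem 3.7.** *Let $N\ge2$, $m\ge1$, $\Gamma\ge1/N$, and $L,R>0$. There is a problem (1.1) of dimension $O(N\log N)$ on which every sequence of memory $m$ satisfying Assumption 3.1 obeys*

$$\min_{k\le N}f(x_k)-f^*\ge\frac{c\,LR^2}{\Gamma\,m\,N^2\log^4N}. \tag{3.10}$$

*Proof.* Take $M=\lfloor1/(1024\,\Gamma qb)\rfloor$. Then $M\le N$, and $M\ge1$ implies $\Gamma\le1$. Hence $\|x_k\|\le\sqrt{N\Gamma}\,R\le X$. An escape would give $\sum\|s_k\|^2\ge2\Gamma R^2$ by Lemma 3.6(1). So $T_k\le H/2$ for all $k\le N$, and (3.2) gives (3.10). □

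**Theorem 3.8.** *Let $N\ge2$, $m\ge1$, $\Gamma\ge1$, and $L,R>0$. There is a problem (1.1) of dimension $O(N\log N)$ on which every sequence of memory $m$ satisfying Assumptions 3.1 and 3.2 obeys*

$$\min_{k\le N}f(x_k)-f^*\ge\frac{c\,LR^2}{(\Gamma m^2)^{1/3}\,N^{5/3}\log^4N}. \tag{3.11}$$

*Proof.* Take

$$M=\Big\lfloor\Big(\frac{N}{2^{18}\,\Gamma q^2b^2}\Big)^{1/3}\Big\rfloor .$$

Since $M\ge1$, we have $\Gamma\le N$, and so $\|x_k\|\le X$. Also $l\ge2N/M\ge64Mq$.

Suppose that the sequence escapes. By Lemma 3.6(2), the Cauchy–Schwarz inequality, and $w=R/(8Mq)$,

$$\sum_{k<N}\|s_k\|^2\ge\frac l{128b}\cdot\frac{w^2}{36b}\ge\frac{NR^2}{147456\,M^3q^2b^2}>\Gamma R^2 .$$

This contradicts Assumption 3.1. Hence (3.2) holds for all $k\le N$, and (3.11) follows. □

The next two results replace the assumptions by a line search condition.

**Corollary 3.9.** *Let $N\ge2$, $m\ge1$, and $0<\gamma\le1/3$. There is a problem (1.1) on which every sequence of memory $m$ satisfying (1.3) with $\delta\ge LN^{4\gamma-3}$ obeys*

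$$\min_{k\le N}f(x_k)-f^*\ge\frac{c\,LR^2}{m^{2/3}N^{2-\gamma}\log^4N}.$$

*Proof.* Use the function of Theorem 3.8 with $\Gamma=N^{1-3\gamma}$. Then $M\le N^\gamma$, so $H\ge N^{2-\gamma}$. Condition (1.3) implies Assumption 3.2. It also gives

$$\sum_{k<N}\|s_k\|^2\le\frac{2H}\delta=\frac{R^2}{2H\delta}\le\Gamma R^2.\qquad\square$$

**Corollary 3.10.** *Fix $\bar\lambda\ge0$ and $\delta_1\in(0,1)$, and let $N\ge2$. There is a problem (1.1) with the following property. Let the directions be given by (1.2) with $|\lambda_k|\le\bar\lambda$, and let the steplengths $\alpha_k>0$ satisfy*

$$f(x_{k+1})\le f(x_k)-\delta_1\alpha_k\|g_k\|^2 .$$

*Then, with $c$ depending only on $\bar\lambda$ and $\delta_1$,*

$$\min_{k\le N}f(x_k)-f^*\ge\frac{c\,LR^2}{N^{7/4}\log^5N}.$$

*Proof.* Constants in this proof may depend on $\bar\lambda$ and $\delta_1$. Take $m=2$ and $M=\lfloor c_1(N/Q^9)^{1/4}\rfloor$, with $c_1$ small. Then $l\ge64Mq$.

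Put $g_{-1}=g_0$ and $E_k=\alpha_k\|g_k\|^2+\|g_k-g_{k-1}\|^2$. Since $g_k^\top d_k=-\|g_k\|^2$, smooth convexity gives

$$\|g_{k+1}-g_k\|^2\le2\big(f(x_{k+1})-f(x_k)-g_k^\top s_k\big)\le2\alpha_k\|g_k\|^2 .$$

The Armijo inequality therefore yields $\sum_kE_k\le CH$.

As long as Lemma 3.3 applies, $v^\top g_k=-1$ gives $\|g_k\|^2\ge1/2$. The projection in (1.2) annihilates $g_k$, so

$$\|s_k\|\le\alpha_k\big(\|g_k\|+\bar\lambda\|g_k-g_{k-1}\|\big)\le C\big(E_k+E_k^{3/2}\big). \tag{3.12}$$

Hence $\|x_{k+1}\|\le CH^{3/2}$. This is at most $X$, because $\sqrt H\le72qN$ and $N\ge Q^9/c_1^4$. By induction, either (3.2) holds for all $k\le N$, which proves the claim, or the sequence escapes.

In the second case, Lemma 3.6(2) gives at least $l/(128b)$ steps of length at least $w/(6b)$. One of them has $E_k\le CHb/l$. By (3.12), $w/b\le C(Hb/l)^{3/2}$. Substituting (2.1) gives $l\le CM^3Q^9$, and hence $N\le CM^4Q^9$. This is false when $c_1$ is small enough. □

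## 4. A Matching Method

Theorem 3.7 is essentially sharp when $\Gamma$ is close to $1/N$. The matching method is Nesterov's method [4], restarted after every $m$ steps. Its steplength increases from one cycle to the next so that the motion is spread evenly. The estimates for a single cycle are standard [4, 14].

Let $t_0=0$, and define $t_{j+1}\ge1$ by $t_{j+1}^2-t_{j+1}=t_j^2$. Then $(j+1)/2\le t_j\le j$ for $j\ge1$. Put $\beta_0=0$ and $\beta_j=(t_j-1)/t_{j+1}$ for $j\ge1$. In this section, $z_j$ and $y_j$ denote points of $\mathbb R^n$.

*Algorithm 4.1.*

*Step 1.* Set $P=\lfloor N/m\rfloor$, $\theta=4\log N/P$, and $i=0$.

*Step 2.* Set $\varepsilon_i=\max\{(1-\theta/2)^i,\ 4\theta/m^2\}$, $\alpha_i=4\theta/(Lm^2\varepsilon_i)$, and $z_{-1}=z_0=x_{im}$.

*Step 3.* For $j=0,\dots,m-1$, compute $y_j=z_j+\beta_j(z_j-z_{j-1})$ and $z_{j+1}=y_j-\alpha_ig(y_j)$.

*Step 4.* Set $x_{im+j}=y_j$ for $j<m$, and $x_{(i+1)m}=z_m$.

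*Step 5.* Increase $i$ by one. If $i<P$, return to Step 2. Otherwise take zero steps until iteration $N$.

**Theorem 4.2.** *Let $N\ge2$ and $1\le m\le N/(8\log N)$. On every problem (1.1), Algorithm 4.1 has memory $m$ and satisfies Assumption 3.2. It satisfies Assumption 3.1 with $\Gamma=C\log^2N/N$, and*

$$f(x_N)-f^*\le\frac{32\,LR^2\log N}{mN}.$$

*Proof.* Take $L=1$. Then $\alpha_i\le1$ and $\theta\le8m\log N/N\le1$. Each step uses only gradients from its own cycle, so (1.4) holds.

Within a cycle, write $\alpha=\alpha_i$ and $p_j=z_j-z_{j-1}$. Smoothness and convexity give, for every $u$,

$$f(z_{j+1})+\frac{\|z_{j+1}-u\|^2}{2\alpha}\le f(u)+\frac{\|y_j-u\|^2}{2\alpha}. \tag{4.1}$$

Replace $u$ by $(1-1/t_{j+1})z_j+u/t_{j+1}$, use convexity, multiply by $t_{j+1}^2$, and sum. With $\zeta_j=z_{j-1}+t_jp_j$, we obtain

$$t_j^2\big(f(z_j)-f(u)\big)+\frac{\|\zeta_j-u\|^2}{2\alpha}\le\frac{\|z_0-u\|^2}{2\alpha}. \tag{4.2}$$

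The point $z_j$ is a convex combination of $\zeta_j$ and $z_{j-1}$. So the choice $u=x^*$ shows that $\|z_j-x^*\|\le R$ in every cycle.

Let $\Delta_i=f(x_{im})-f^*$. The choice $u=z_0+\theta(x^*-z_0)$ in (4.2) gives

$$\Delta_{i+1}\le(1-\theta)\Delta_i+\frac{2\theta^2R^2}{\alpha_im^2}=(1-\theta)\Delta_i+\frac\theta2\varepsilon_iR^2 .$$

Since $\Delta_0\le R^2/2$ and $\varepsilon_{i+1}\ge(1-\theta/2)\varepsilon_i$, induction gives $\Delta_i\le\varepsilon_iR^2$. Moreover, $(1-\theta/2)^P\le N^{-2}\le4\theta/m^2$. Hence $\Delta_P\le4\theta R^2/m^2$, which proves the error bound.

Next, take $u=z_j$ in (4.1):

$$f(z_{j+1})+\frac{\|p_{j+1}\|^2}{2\alpha}\le f(z_j)+\frac{\beta_j^2\|p_j\|^2}{2\alpha}. \tag{4.3}$$

It follows that $f(y_j)-f^*\le2(f(z_j)-f^*)+\|p_j\|^2\le2\Delta_0$, which gives Assumption 3.2.

For $j<m$ we have $1-\beta_j^2\ge1/m$. Summing (4.3) therefore gives $\sum_{j\le m}\|p_j\|^2\le2m\alpha_i(\Delta_i-\Delta_{i+1})$. The $j$th step of the cycle has length at most $2\|p_{j+1}\|+\|p_j\|$. Consequently,

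$$\sum_{k<N}\|s_k\|^2\le18m\sum_{i<P}\alpha_i(\Delta_i-\Delta_{i+1}).$$

Finally, $\alpha_i-\alpha_{i-1}\le\theta\alpha_i/2$ and $\alpha_i\Delta_i\le4\theta R^2/m^2$. Summation by parts bounds the right side by

$$\frac{72\,\theta R^2}{m}\Big(1+\frac{P\theta}2\Big)\le\frac{CR^2\log^2N}{N}.\qquad\square$$

For this $\Gamma$ and this range of $m$, Theorems 3.7 and 4.2 place the best worst-case error of methods with memory $m$ satisfying Assumption 3.1 between

$$\frac{c\,LR^2}{mN\log^6N}\qquad\text{and}\qquad\frac{32\,LR^2\log N}{mN}.$$

## 5. Concluding Remarks

For methods that spread their motion evenly, $m$ successive gradients improve the worst-case error by a factor of $m$, up to logarithms, and no choice of coefficients does better. For descent methods with fixed memory, Nesterov's rate remains out of reach whenever $\Gamma\le N^{1-\varepsilon}$. It is also out of reach for the SSD direction under any Armijo rule.

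We have not proved a lower bound beyond (3.9) for completely unrestricted sequences of memory $m$. A descent sequence that crosses a distance comparable to $R$ every few iterations can avoid the runs used in Lemma 3.5, and we do not know whether such a sequence can accelerate. We also do not claim that the exponents $5/3$ and $7/4$ are sharp. Finally, the test function depends on $N$ and has unbounded level sets, so the strongly convex case would need a different construction.
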